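# Exact sampling of coordinated patrols from coin flips: polynomial Bernoulli factories for all integral slices of the cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work we study how to draw a feasible patrol with exactly prescribed frequencies when each frequency is available only as the bias of a coin. Such a sampler is a Bernoulli factory for a polytope. The polytopes that admit one are the affine slices of the unit cube, and the best published general bound on the number of flips diverges as a bias approaches 0 or 1. We prove that every slice with 0/1 vertices has a factory whose expected number of flips is polynomial in the number of coins alone, at every point including the boundary. For an arbitrary slice we determine the optimal worst-case cost up to a polynomial. The method also applies to every 0/1 polytope, at points that keep a known margin ε from the inequalities that no coin measures, with cost polynomial in the number of coins and 1/ε. This covers teams of any size and pairings on non-bipartite precinct graphs. We show that a dependence on the margin is unavoidable.

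*Keywords:* OR in Defence, Stackelberg Games, Exact Sampling, Bernoulli Factories

## 1. Introduction

In this article we consider the last step in using a Stackelberg Security Game (SSG), in which coverage frequencies are turned into the deployment for one shift. Bucarey et al. [1] give two methods for a game in which adjacent precincts pair their resources. One decomposes the frequencies into matchings and is exact. The other draws pairings at random until a feasible deployment appears, and is approximate. We ask when a method that sees only such draws can be exact, and how many draws it needs.

### 1.1. Motivational Example

Suppose that two of three disjoint teams must patrol each night, with frequencies $1-\delta$, $1-\delta$ and $2\delta$. A planner can flip a coin with each of these biases but does not know $\delta$. Flipping all three until exactly two show heads deploys the third team with probability of order $\delta^2$ instead of $2\delta$, as observed in [17]. Sampford's method [18] is exact, but it waits for a rare outcome and needs on the order of $1/\delta$ flips.

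Larger teams, which [1] proposes as future work, add a second difficulty. Take a central precinct with three neighbours, and let each team consist of the centre and two neighbours. The constraint matrix has a minor equal to 2, so it is not totally unimodular.

### 1.2. Problem statement

A polytope $P$ is known and a point $z\in P$ is unknown. An algorithm may flip independent coins with biases $z_i$ and use its own randomness. It must halt almost surely and return a vertex $v$ of $P$ with $\mathbb E[v]=z$. Its cost is the expected number of flips. In an SSG the payoffs depend only on the frequencies, so such a sampler implements the equilibrium without error.

### 1.3. Literature Review

When $z$ is known, sampling reduces to convex decomposition [1, 6, 11]. Exact simulation from an unknown coin was formalized in [10], and it is used in mechanism design in [3].

Authors in [14] prove that the polytopes admitting a factory are the *slices*, that is, the intersections of $[0,1]^n$ with affine subspaces. Explicit factories for flows appear in [15], and [17] gives factories that also halt on the boundary of the cube.

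The closest work is that of Paes Leme and Niazadeh [16]. For every slice and every interior point, their cost is polynomial in $n$ and $1/\delta_*$, where $\delta_*=\min_i\min\{z_i,1-z_i\}$. This bound is not uniform over the polytope.

We borrow three ideas. The estimator whose relative error has a known law is due to Huber [8]. Comparing a sample with one twice as large, backwards in time, comes from [12, 13]. Fact (c) in Appendix B is an error bound of the type introduced in [7].

### 1.4. Contributions

Our main result, Theorem 1, is an exact sampler whose cost bound does not depend on how small the biases are. It has three consequences.

- Every 0/1 polytope that admits a factory admits one of polynomial cost. Integrality of the vertices is the only assumption.
- The optimal worst-case cost for any slice lies between $1/\gamma(P)$ and a polynomial in $n/\gamma(P)$, for an explicit parameter $\gamma(P)$.
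- Patrols with teams of any size can be sampled exactly at polynomial cost, provided that the constraints missing from the basic relaxation hold with a known inverse-polynomial margin.

The exponent we obtain is large, and we make no claim of practical speed.

### 1.5. Structure of the Article

Section 2 gives the formulations. Section 3 describes the algorithms and the complexity results, and Section 4 proves correctness. Section 5 returns to security games, and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Problem Formulations

### 2.1. Formulation for general polytopes

Let $P\subseteq[0,1]^N$, $N\ge2$, be a polytope with one coin per coordinate. We assume that $x_N=1$ on $P$ and that no coordinate vanishes on all of $P$. Both can be arranged by adding or deleting constant coordinates. A constraint $x_i\le1$ is represented by listing $1-x_i$ as a further coordinate. Let $\gamma\in(0,1]$ be such that every coordinate of every vertex is 0 or at least $\gamma$.

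We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. For $\varepsilon\in(0,1]$, a point $z\in P$ is **ε-deep** if

$$x\in\operatorname{aff}P,\quad x\ge0,\quad\|x-z\|\le\varepsilon\quad\Longrightarrow\quad x\in P.$$

A deep point may have zero or arbitrarily small coordinates. If $P=\operatorname{aff}P\cap\mathbb R^N_+$, every point of $P$ is 1-deep.

Let $L$ be the linear span of $P$, let $C=L\cap\mathbb R^N_+$, and let $K\subseteq C$ be the cone generated by $P$. For $H\subseteq[N]$, let $L(H)$ consist of the vectors of $L$ supported in $H$. Let $\operatorname{core}(S)$ be the largest support of a vector of $C$ supported in $S$. We fix

$$D=\lceil10N/(\gamma\varepsilon)\rceil\ge20,\qquad\eta=D^{-16},\qquad k=D^{40}.$$

A vector $x$ is **accurate** if $|x_i-z_i|\le\eta z_i$ for all $i$.

### 2.2. Resource combination in an SSG

Let $V$ be the set of precincts and $\mathcal A$ a list of *details*. A detail $\alpha$ is a team $U_\alpha\subseteq V$ together with a target in its territory. A pure strategy is a set of details with disjoint teams, possibly required to have size $m$.

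Let $g_\alpha$ be the frequency of detail $\alpha$ and $s_v$ the frequency with which precinct $v$ is idle. The *strategy polytope* is the convex hull of the vectors $(g,s,1)$ of the pure strategies. Its basic relaxation is

$$g,s\ge0,\qquad s_v+\sum_{\alpha:\,v\in U_\alpha}g_\alpha=1\quad(v\in V),\qquad\sum_\alpha g_\alpha=m,\tag{2.1}$$

where the last equation is omitted if no size is prescribed.

When the teams are the edges of a graph, the strategy polytope is given by (2.1) and the blossom inequalities [1, 4]:

$$\sum_{\alpha:\,U_\alpha\subseteq U}g_\alpha\le\frac{|U|-1}2\qquad(U\subseteq V,\ |U|\text{ odd}).\tag{2.2}$$

## 3. Algorithms

The sampler repeats a *trial*, which returns a vertex or the zero vector, until a vertex appears. Hence it suffices that the mean of a trial be a positive multiple of $z$.

A trial splits $z$ into pieces, one for each scale of its coordinates. It studies a small coordinate only after that coin has shown heads, so expensive work is done with correspondingly small probability. Its estimates can be wrong, but only on an event of known probability that we can simulate directly. This allows the resulting bias to be cancelled exactly.

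### 3.1. Reading a rate

If coin $i$ is flipped at the points of a rate-one Poisson process, its heads form a Poisson process of rate $z_i$.

Consider any Poisson process of rate $\lambda>0$. Let $k_s=2^sk$ for $s\ge0$, and let $G_s$ be the time of its $k_s$-th point. Its **reading** is $\rho=k/G_0$, and its **ratios** are $B_s=G_s/G_{s+1}$. By the standard properties of gamma variables, the ratios are independent and $B_s\sim\mathrm{Beta}(k_s,k_s)$. The law of large numbers gives $G_s=(k_s/\lambda)\prod_{s'\ge s}2B_{s'}$, so

$$\rho=\lambda\prod_{s\ge0}(2B_s)^{-1}.\tag{3.1}$$

For $\lambda=0$ we set $\rho=0$ and attach independent ratios with the same laws. Call $B_s$ **bad** if $|2B_s-1|>\eta\,2^{-\lfloor s/4\rfloor}/64$. A reading is **good** if none of its ratios is bad.

A trial has $R=3N+1$ readings, with ratios $B_{s,r}$. Readings that it does not use also receive independent ratios. Let $\beta$ be the probability that some $B_{s,r}$ is bad. Reading $r$ is computed as

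$$\frac{k}{b_r\cdot(\text{time of the }\nu\text{-th point})},$$

in one of two modes.

- **Plain mode.** Take $\nu=k$ and all $b_r=1$.
- **Faulty mode.** Draw the lexicographically first bad position $(s,r)$, conditionally on there being one. Draw all ratios with first index at most $s$ from their conditional law. Take $\nu=k_{s+1}$ and $b_{r'}=B_{0,r'}\cdots B_{s,r'}$ for every $r'$.

In faulty mode the later ratios come from the processes themselves. Thus (3.1) still holds, and the array of ratios has its law conditioned on containing a bad entry. In either mode put $W=\nu\sum_r1/b_r$.

**Lemma 1.** *A good reading satisfies $|\rho-\lambda|\le\eta\lambda/4$. There are constants $\pi,\kappa$ such that, for every $\lambda>0$,*

$$\Pr(\text{good})=\pi,\qquad\mathbb E[\rho\,\mathbf 1_{\rm good}]=\kappa\lambda,\qquad\mathbb E[\rho^{-1}\mathbf 1_{\rm good}]=\pi/\lambda.$$

*In faulty mode, $\beta\,\mathbb E[W^4]\le e^{-D^4}$.*

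The proof is in Appendix A. We define

$$\theta=\frac{\kappa\,\pi^{3N}}{ND^4},\qquad\omega=\frac\beta\theta.$$

Since $\kappa\pi^{3N}\ge(1-\eta)(1-\beta)\ge1/2$, we have $\theta\ge D^{-5}$ and $\omega<1$.

### 3.2. Splitting the frequencies by scale

For $q\in[0,1]^N$, let $q^{[\xi]}$ be $q$ with all entries below $\xi$ replaced by 0.

For $H\subseteq[N]$, consider the map that restricts vectors of $L$ to the coordinates outside $H$. Let $\Phi_H:\mathbb R^N\to L$ apply the pseudoinverse of this map to the coordinates of its argument outside $H$. Then $x-\Phi_Hx\in L(H)$ for every $x\in L$.

**Algorithm 1.** *Linear pieces from an estimate $q\in[0,1]^N$ with $q_N>0$.*

**Step 1.** Put $H_0=\emptyset$. For $l=0,1,\dots$, while $l<N$ and $q$ is not zero outside $H_l$, let $j_l$ be the first index outside $H_l$ that maximizes $q$. Set

$$t_l=q_{j_l},\qquad\tau_l=t_l/D^8,\qquad H_{l+1}=\operatorname{core}\{i:q_i\ge\tau_l\}.$$

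Let $h$ be the number of levels created.

**Step 2.** For $1\le l<h$, find $a^l\in L$ with

$$\begin{aligned}|a^l_i-q_i^{[\eta t_l]}|&\le3\eta t_l&&(i\notin H_l),\\ t_l/D^2\le a^l_i&\le\min\{Dt_l,\ q_i-\tau_{l-1}/D\}&&(i\in H_l).\end{aligned}\tag{3.2}$$

Find $p\in C$ with

$$\operatorname{supp}p\subseteq\{i:q_i\ge D^{-3}\},\qquad\|p-q^{[D^{-3}]}\|\le D^{-2}.\tag{3.3}$$

Use a fixed deterministic solver, and take the vector 0 if a system is infeasible.

**Step 3.** Put $A_0=I$, $A_h=\Phi_{H_h}$ and $\mu_0=\mu_h=0$. For $1\le l<h$, put

$$A_lx=\frac{x_{j_l}}{t_l}a^l+\Phi_{H_l}\Big(x-\frac{x_{j_l}}{t_l}a^l\Big),\qquad\mu_l(x)=D^3x_{j_l}.$$

The pieces are the linear maps

$$T_lx=A_lx-A_{l+1}x+\big(\mu_l(x)-\mu_{l+1}(x)\big)p\qquad(0\le l<h).$$

For every $q$, induction shows that the sets $H_l$ are nested and the numbers $t_l$ are nonincreasing. As long as $j\notin H_l$, we have $t_l\ge q_j$. Moreover, $a^{l+1}$ enters $T_l$ only through column $j_{l+1}$. Hence, for $q_i,q_j>0$, the algorithm can be run on partial information:

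- **(L1)** The vector $q^{[\eta q_j]}$ determines whether $j=j_l$ for some $l$. If so, it determines the first such $l$ and the set $H_{l+1}$.
- **(L2)** In that case $q^{[\eta\min(q_i,q_j)]}$ determines column $i$ of $T_l$.

**Lemma 2.** *Let $z$ be ε-deep, and let $q$ and $x\in L$ be accurate. Then:*

1. *The indices $j_l$ are distinct, $T_lx\in L(H_{l+1})$, and $\sum_lT_lx=x$.*
2. *We have $\|T_l\|\le D^5$, and $z_i\le2t_l$ whenever column $i$ of $T_l$ is nonzero.*
3. *Every $y\in L(H_{l+1})$ with $\|y-T_lx\|\le t_l/D^{10}$ lies in $K$ and has $y_N\le2D^3t_l$.*

The proof is in Appendix B.

### 3.3. Trials

Let $u$ denote the mean output of a faulty trial. The algorithm never computes $u$. It accesses $u$ through recursive calls.

**Algorithm 2.** *One trial, in plain or faulty mode.*

**Step 1.** Choose $j\in[N]$ uniformly and flip coin $j$. On tails, return 0.

**Step 2.** For each $i$, let $q_i$ be the minimum of 1 and a reading of the heads of coin $i$. Run these processes only as far as (L1) and (L2) require. If $j$ is none of the $j_l$, return 0. Otherwise take the first $l$ with $j=j_l$.

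**Step 3.** Clip the entries of $T_l$ to $[-D^5,D^5]$, and let $T^+,T^-\ge0$ be the positive and negative parts of the result. For each $i$, take readings $\rho_i^+$ and $\rho_i^-$ of independent Poisson processes with rates

$$t_l+(T^+z+\omega T^-u)_i\qquad\text{and}\qquad t_l+(T^-z+\omega T^+u)_i.\tag{3.4}$$

Take also a fresh reading $\rho$ of the heads of coin $j$.

**Step 4.** Let $y$ be the orthogonal projection of $\rho^+-\rho^-$ onto $L(H_{l+1})$, and put $Y=y/(D^4\rho)$. If $Y\in\operatorname{conv}(P\cup\{0\})$, return a random element of $\operatorname{vert}(P)\cup\{0\}$ with mean $Y$. Otherwise return 0.

To generate the first process in (3.4), run a Poisson clock of rate $2ND^5$. At each tick choose $i'\in[N]$ uniformly and perform one of the following actions, each with probability 1/2.

- Flip coin $i'$. On heads, compute column $i'$ and emit a point with probability $T^+_{ii'}/D^5$.
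- With probability $\omega$, run an independent faulty trial, with output $v$. Then, with probability $v_{i'}$, compute column $i'$ and emit a point with probability $T^-_{ii'}/D^5$.

Superpose an independent process of the known rate $t_l$. The second process is generated in the same way with the signs exchanged. Each column is computed at most once per trial.

**Lemma 3.** *Trials halt almost surely. A plain trial uses at most $D^{190}$ flips and ticks in expectation, recursive calls included. Moreover, $0\le\omega u\le\eta z$.*

The proof is in Appendix C.

### 3.4. Complexity Results

**Theorem 1.** *Given $P$, $\gamma$ and $\varepsilon$ as in Section 2.1, repeat plain trials until a vertex is returned. For every ε-deep $z\in P$, this vertex has mean exactly $z$, and the expected number of flips is at most $\lceil10N/(\gamma\varepsilon)\rceil^{200}$.*

*If $P$ is rational and has a polynomial-time separation routine, the expected running time is polynomial in $N/(\gamma\varepsilon)$ and the encoding length of $P$. Here uniform and exponential draws, and arithmetic operations on them, count as single steps.*

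We prove Theorem 1 in Section 4. First we derive its consequence for slices.

Let $P\subseteq[0,1]^n$ be a slice of positive dimension, and call the functions $x_i$ and $1-x_i$ *literals*. Define

$$\gamma(P)=\min_{F,\,v}\ \max\{\ell(v):\ell\text{ is a literal vanishing on }F\},$$

where $F$ ranges over the facets of $P$ and $v$ over the vertices outside $F$. If the vertices are 0/1 vectors, then $\gamma(P)=1$.

**Theorem 2.** *Every such slice has a factory, valid on all of $P$, whose cost is $O((n/\gamma(P))^{200})$ at every point. Every factory valid on all of $P$ has cost at least $1/\gamma(P)$ at some point.*

*Proof.* On $P$, the literals vanishing on a facet $F$ are nonnegative multiples of the largest one, which we call $\ell_F$. The map $x\mapsto((\ell_F(x))_F,1)$ is injective on $\operatorname{aff}P$ and has at most $2n+1$ coordinates, each with an available coin. The image $P'$ of $P$ equals $\operatorname{aff}P'\cap\mathbb R^N_+$, and its positive vertex coordinates are at least $\gamma(P)$. Theorem 1 applies with $\varepsilon=1$.

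For the lower bound, take $F$ and $v$ attaining the minimum, and a point $z^0$ in the relative interior of $F$. Call the outcome of a flip a *witness* if it has probability zero under $z^0$. Under $v$, each flip is a witness with probability at most $\gamma(P)$.

Under $v$ the factory must return $v$, and under $z^0$ it must return a vertex of $F$. Every finite sequence of outcomes without a witness is possible under $z^0$. So under $v$ the factory almost surely sees a witness before halting. By Wald's identity it makes at least $1/\gamma(P)$ flips in expectation. □

## 4. Correctness of the Sampler

*Proof of Theorem 1.* Put $x=z-\omega u$. This vector lies in $L$, because $u$ is a combination of vertices. It is accurate by Lemma 3. Let $v$ be the output of a plain trial, and let $\mathcal G$ be the event that all $R$ readings are good. We claim that

$$\mathbb E[v\,\mathbf 1_{\mathcal G}]=\theta x.\tag{4.1}$$

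The $N$ readings of Step 2 are good with probability $\pi^N$. Condition on their values in that case. Then $q$ is accurate, so Lemma 2 applies and no entry is clipped. Level $l$ is selected with probability $z_{j_l}/N$. The two rates in (3.4) differ by $(T_lx)_i$, and by Lemma 2(2) each is at most $3D^5t_l$.

Suppose that the remaining readings are also good. The projection fixes $T_lx$, so

$$\|y-T_lx\|\le\sqrt N\cdot2\cdot\frac\eta4\cdot3D^5t_l\le\frac{t_l}{2D^{10}}.\tag{4.2}$$

By Lemma 2(3) and $\rho\ge t_l/2$, we have $Y\in K$ and $Y_N\le4/D\le1$. Thus $Y\in\operatorname{conv}(P\cup\{0\})$, and the output has conditional mean $Y$.

The vector $y$ is linear in $2N$ independent readings, and $\rho$ is independent of them. By Lemma 1, level $l$ therefore contributes

$$\frac{z_{j_l}}N\cdot\frac1{D^4}\cdot\frac\pi{z_{j_l}}\cdot\kappa\,\pi^{2N-1}\,T_lx.$$

Summing over $l$ with Lemma 2(1) and multiplying by $\pi^N$ gives (4.1).

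By (3.1), the law of the output given the array of ratios is the same in both modes. A plain trial conditioned on the complement of $\mathcal G$ therefore has mean $u$. Since $\beta=\theta\omega$,

$$\mathbb E[v]=\theta(z-\omega u)+\beta u=\theta z.$$

The last coordinate shows that a trial returns a vertex with probability $\theta$. Hence the first vertex returned has mean $z$. By Wald's identity and Lemma 3, the expected number of flips is at most $D^{190}/\theta\le D^{200}$. The running time is treated in Appendix D. □

## 5. Sampling a strategy

We return to the game of Section 2.2, with one coin for each detail and one for the idleness of each precinct. Let $M=|\mathcal A|+|V|$. The strategy polytope has 0/1 vertices, so $\gamma=1$.

**Theorem 3.** *A pure strategy with exactly the frequencies $(g,s)$ can be sampled at the following expected costs.*

1. *For teams of any size and a given $\varepsilon$, the cost is $(M/\varepsilon)^{O(1)}$ at every ε-deep point.*
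2. *If the relaxation (2.1) is integral, the cost is $M^{O(1)}$ at every point.*
3. *For pairs on any graph, fix a subfamily of (2.2) that, with (2.1), describes the strategy polytope. Suppose the sampler is given equations for the face defined by the tight members, and a number $\sigma\in(0,1]$ such that all other members have slack at least $\sigma$. Then the cost is $(M/\sigma)^{O(1)}$.*

*Proof.* Part 1 is Theorem 1. In part 2 every point is 1-deep.

For part 3, apply Theorem 1 to the given face. A nonnegative point of its affine hull satisfies (2.1) and the tight inequalities. If it is within $\sigma/|\mathcal A|$ of the true point, it also satisfies the other members of the family. Thus the true point is $(\sigma/|\mathcal A|)$-deep in the face. □

For example, part 2 applies to any list of connected teams on a tree-shaped map, when the number of teams is not prescribed. Subtrees of a tree have the Helly property and a chordal intersection graph [5]. So (2.1) is the clique relaxation of a perfect graph, which is integral [2]. This includes the three-precinct teams of Section 1.1.

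The dependence on $\sigma$ in part 3 cannot be removed.

**Theorem 4.** *Let the precinct graph be the disjoint union of a triangle and two edges, with $m=2$, and let $0<\sigma\le1/8$. Any sampler that is exact whenever the blossom inequality of the triangle has slack at least $\sigma$ has cost at least $1/(20\sigma)$ at some such point.*

*Proof.* Fix one detail on each edge. Let $z(t)$ give frequency $(1-t)/3$ to each triangle edge and $(1+t)/2$ to each of the other two. The triangle has slack $t$. An exact sampler at $z(t)$ uses no triangle edge with probability exactly $t$.

Compare $z(\sigma)$ with $z(2\sigma)$. Each coin is either unchanged or has two biases in $[1/4,3/4]$ that differ by at most $\sigma$. One flip therefore has Kullback–Leibler divergence at most $6\sigma^2$.

The expected number of flips at $z(\sigma)$, multiplied by this bound, is at least the divergence between the two probabilities of any output event [9, Lemma 1]. For the event above, that divergence is

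$$-\sigma\ln2+(1-\sigma)\ln\frac{1-\sigma}{1-2\sigma}\ge(1-\ln2)\sigma\ge0.3\,\sigma.$$

Dividing by $6\sigma^2$ gives the result. □

## 6. Conclusions

In this article we showed that small frequencies are not by themselves an obstacle to exact sampling from coins. Every integral slice has a factory of polynomial cost, and $\gamma(P)$ determines the optimal cost of a general slice up to a polynomial. For coordinated patrols, a known margin in the constraints that no coin measures is sufficient, and a margin can be necessary already for pairs.

We have not determined the best exponents. In particular, it is open whether $\mathrm{poly}(n)/\gamma(P)$ flips always suffice for slices.

## Appendix A. Proof of Lemma 1

The tolerances $\delta_s=\eta2^{-\lfloor s/4\rfloor}/64$ sum to $\eta/8$. Together with (3.1), this gives the error bound. Equation (3.1) also shows that $\pi$ and $\kappa$ do not depend on $\lambda$.

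The law of $B_s$ and its good interval are both symmetric about $1/2$. Hence $\mathbb E[2B_s\mathbf 1_{B_s\text{ good}}]=\Pr(B_s\text{ good})$. Independence and bounded convergence give $\mathbb E[\rho^{-1}\mathbf 1_{\rm good}]=\pi/\lambda$.

The ratio $B_s$ has the law of the median of $2k_s-1$ uniform variables. By Hoeffding's inequality and $D\ge20$,

$$\Pr(B_s\text{ bad})\le2e^{-k_s\delta_s^2/2}\le e^{-16D^42^{s/2}}.\tag{A.1}$$

Without conditioning, $B_0\cdots B_s\sim\mathrm{Beta}(k,k_{s+1}-k)$. Its moment of order $-8$ is $\prod_{i=1}^8\frac{k_{s+1}-i}{k-i}\le k_{s+1}^8$. Thus

$$W_s=k_{s+1}\sum_r(B_{0,r}\cdots B_{s,r})^{-1}$$

has $L^8$ norm at most $Rk_{s+1}^2$. By Cauchy–Schwarz,

$$\beta\,\mathbb E[W^4]=\sum_{s,r}\mathbb E\big[W_s^4\,\mathbf 1_{(s,r)\text{ is the first bad position}}\big]\le\sum_sR^5k_{s+1}^8\,e^{-8D^42^{s/2}}\le e^{-D^4}.\qquad\square$$

## Appendix B. Proof of Lemma 2

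**Preliminaries.** Depth implies that

$$y\in C,\quad\|y-z\|\le\varepsilon/3\quad\Longrightarrow\quad y\in K.\tag{B.1}$$

Indeed, $y/y_N$ is a nonnegative point of $\operatorname{aff}P$ within $\varepsilon$ of $z$.

Given $y\in K$ and $S\subseteq[N]$, write $y$ as a nonnegative combination of vertices. Let $y^S$ be the sum of the terms supported in $S$. Every other vertex in the combination has a coordinate at least $\gamma$ outside $S$. Therefore

$$0\le y-y^S\le y,\qquad\|y-y^S\|\le\frac1\gamma\sum_{i\notin S}y_i.\tag{B.2}$$

Let $0<\tau\le1/D$, $S=\{i:q_i\ge\tau\}$ and $H=\operatorname{core}(S)$. We claim:

- **(a)** $\|z-z^S\|\le D\varepsilon\tau/5$, and $z_i\le D\tau/5$ for $i\notin H$.
- **(b)** Some $e\in P$ has support $H$ and satisfies $e_i\ge10/D$ on $H$.
- **(c)** $\|\Phi_H\|\le D^3/500$.

Fact (a) follows from (B.2), since $z_i\le2\tau$ outside $S$ and $z^S$ is supported in $H$. By (a) and (B.1), adding a large multiple of $z^S$ to any vector of $C$ gives a vector of $K$.

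For (b), do this to a vector of $C$ with support $H$, and decompose the result. For each $i\in H$ this gives a vertex supported in $H$ whose $i$-th coordinate is at least $\gamma$. Their average has entries at least $\gamma/N\ge10/D$ on $H$.

For (c), let $f$ be an average of $N$ vertices that has all entries at least $\gamma/N$. Take $w\in L$ with $|w_i|\le1$ outside $H$. Adding large multiples of $e$ and then of $z^S$ to $w+(N/\gamma)f$ gives a vector $y\in K$ with $y_i\le2N/\gamma$ outside $H$. The vector $y-y^H-(N/\gamma)f$ lies in $L$ and agrees with $w$ outside $H$. By (B.2), its norm is at most $2N^2/\gamma^2$. The pseudoinverse projects orthogonally onto the image and then selects the preimage of least Euclidean norm. Converting norms twice gives $\|\Phi_H\|\le2N^3/\gamma^2\le D^3/500$.

**The levels.** We have $1-\eta\le t_0\le1$, and $z_i\le2t_l$ outside $H_l$. By (a), every $i\notin H_{l+1}$ satisfies $q_i\le D\tau_l/4$. Hence $j_l\in H_{l+1}$, the $j_l$ are distinct, and

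$$t_{l+1}\le D\tau_l/4=t_l/(4D^7)\qquad(l+1<h).\tag{B.3}$$

It follows that $q$, $z$ and $x$ vanish outside $H_h$. In particular $A_hx=0$.

**System (3.3).** For $S=\{i:q_i\ge D^{-3}\}$, fact (a) gives $\|z-z^S\|\le D^{-2}/5$. Also $\|z-q^{[D^{-3}]}\|\le2D^{-3}$. So $z^S$ is feasible. Every solution $p$ has $\|p-z\|\le2D^{-2}$ and is supported in $H_1$.

**System (3.2).** Write $H=H_l$, $t=t_l$ and $\tau=\tau_{l-1}$, and take $e$ from (b). The vector $y=z-(\tau/2)e$ is nonnegative, so it lies in $K$ by (B.1). Put

$$a=y-y^H+(t/D)e.$$

Outside $H$ we have $a_i=z_i$, which is within $3\eta t$ of $q_i^{[\eta t]}$. On $H$, facts (b) and (B.2) give $t/D^2\le a_i\le2Nt/\gamma+t/D\le Dt$. By (B.3), we also have on $H$

$$a_i\le z_i-(\tau/2-t/D)e_i\le z_i-2\tau/D.$$

If $z_i\le D^2\tau$, then $q_i\ge z_i-\tau/D$. Otherwise $q_i-\tau/D\ge D^2\tau/2\ge Dt$. In both cases $a_i\le q_i-\tau/D$, so (3.2) is feasible.

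**Parts 1 and 2.** For every $l$ we have $x-A_lx\in L(H_l)$. Hence $T_lx\in L(H_{l+1})$. The sum of the $T_lx$ telescopes to $x-A_hx=x$.

The map $T_l$ depends only on coordinates outside $H_l$, where $z_i\le2t_l$. Since $\|a^l\|\le Dt_l$, fact (c) gives $\|A_l\|\le D^4$. Therefore $\|T_l\|\le2D^4+4D^3\le D^5$.

**Part 3.** Let $1\le l<h$ and $\zeta=x_{j_l}/t_l$. Then $|\zeta-1|\le3\eta$, and $|x_i-\zeta a_i^l|\le14\eta t_l$ outside $H_l$. By (c),

$$\|A_lx-a^l\|\le\eta D^3t_l=t_l/D^{13}.\tag{B.4}$$

Together with (B.3), this gives $\|A_{l+1}x\|\le t_l/D^6$ for all $0\le l<h$.

Fix $0\le l<h$ and put $w=A_lx-A_{l+1}x$. We show that $w_i\ge t_l/D^{10}$ on $H_{l+1}$.

- If $i\in H_l$, then (3.2) and (B.4) give $w_i\ge t_l(D^{-2}-D^{-13}-D^{-6})$.
- If $i\in H_{l+1}\setminus H_l$, then $(A_lx)_i=x_i\ge q_i-4\eta t_l$. Also $(A_{l+1}x)_i\le q_i-t_l/D^9+t_l/D^{13}$, by (3.2) and (B.4) when $l+1<h$, and because $q_i\ge\tau_l$ when $l+1=h$. So $w_i\ge t_l(D^{-9}-2D^{-13})$.

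Thus any $y$ as in the statement has the form

$$y=w'+\mu p,\qquad w'\in C,\quad\|w'-w\|\le t_l/D^{10},\quad\mu=\mu_l(x)-\mu_{l+1}(x).$$

If $l\ge1$, then $D^3t_l/2\le\mu\le1.1D^3t_l$ and $\|w'\|\le2Dt_l$. So $y\in C$ and $\|y/\mu-z\|\le6/D^2\le\varepsilon/3$. By (B.1), $y\in K$. The same estimate gives $y_N\le2D^3t_l$.

If $l=0$, then $|\mu|\le D^{-4}$ by (B.3), and so $\|y-z\|\le3D^{-4}$. On the support of $p$ we have $z_i\ge D^{-3}/2$, so $y_i>0$. Elsewhere $y_i=w'_i\ge0$. By (B.1), $y\in K$, and $y_N\le2\le2D^3t_0$. □

## Appendix C. Proof of Lemma 3

In this appendix the cost counts both flips and ticks. We first truncate the recursion at a finite depth, where calls return 0 at no cost. We prove by induction on the depth that the expected cost $F$ and the mean $u$ of a faulty trial satisfy

$$\omega F\le\eta,\qquad u\le Fz.\tag{C.1}$$

An output with $v_i>0$ requires $i\in H_{l+1}$, so coin $i$ has shown heads during the trial. By Wald's identity the expected number of such heads is at most $Fz_i$. This proves the second inequality.

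For the first, consider a trial in either mode whose calls satisfy (C.1), and condition on $\nu$ and the $b_r$. For $z_i>0$, let $\Gamma_i$ be one plus the time of the $\nu$-th head in the $i$-th process of Step 2. The $\Gamma_i$ are independent, and

$$1/q_i\le\Gamma_i,\qquad z_i\,\mathbb E\Gamma_i\le W.$$

To determine $q^{[\xi]}$ for $\xi\le1$, run process $i$ until its $\nu$-th head or until time $k/(b_i\xi)$, whichever comes first. The tails form an independent Poisson process of rate at most one. Given the $\Gamma_i$, this takes at most $2W/\xi$ flips in expectation.

Condition also on the $\Gamma_i$ and on heads for coin $j$ in Step 1. The remaining costs are as follows.

- By (L1), Step 2 costs at most $2W\Gamma_j/\eta$.
- Each process in (3.4) has rate at least $q_j$. So the expected number of ticks is at most $4N^2D^5\nu\Gamma_j\le D^7W\Gamma_j$.
- Each tick has expected cost at most $2+\omega F\le3$, apart from the computation of columns.
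- Each tick requests column $i$ with probability at most $(z_i+\omega u_i)/(2N)\le z_i$. By (L2), this costs at most $2W\Gamma_i/\eta$ further flips if $i\ne j$, and none if $i=j$.
- The last reading costs $\nu/z_j$.

Multiply by $z_j$, the probability of heads in Step 1, and average over the $\Gamma_i$. The expected cost is at most

$$1+\frac{2W^2}\eta+3D^7W^2+\frac{2ND^7W^4}\eta+W\le D^{25}W^4.$$

In faulty mode, Lemma 1 now gives $\omega F\le D^{30}\beta\,\mathbb E[W^4]\le D^{30}e^{-D^4}\le\eta$. This completes the induction. In plain mode $W=kR\le D^{41}$, so the cost is at most $D^{190}$.

A faulty trial makes at most $\omega F\le\eta$ direct calls in expectation. The probability of reaching depth $d$ therefore tends to zero geometrically. Hence the untruncated trials halt almost surely, and the cost bounds pass to the limit by Fatou's lemma. Finally, (C.1) gives $\omega u\le\eta z$. □

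## Appendix D. Implementation

A polynomial-time separation routine lets us compute $L$, test membership in $P$ and decompose rational points into vertices, all in polynomial time [6]. Cores and solutions of (3.2) and (3.3) are found by linear programming. It remains to keep these inputs rational and to generate the faulty mode.

**Rounding.** Round each $q_i$ to $\lceil20\log_2D\rceil$ significant binary digits. Good readings remain accurate, and the estimates of Appendix C change only by constant factors. A computation from $q^{[\xi]}$ takes time polynomial in $D$, the encoding length and $\log(2/\xi)$. Any fixed power of $\log(2/\xi)$ is $O(1/\xi)$, so this time is within a polynomial factor of the charge $2W/\xi$ in Appendix C.

In Step 4, round each $(\rho_i^+-\rho_i^-)/\rho$ to an adjacent multiple of $D^{-12}$, randomly and without bias, before projecting. Means are unchanged. On good readings the additional error in $y$ is at most $t_l/(2D^{10})$, for which (4.2) leaves room. If one of these ratios exceeds $D^7$ in absolute value, which cannot happen on good readings, return 0. Then $Y$ is rational and has polynomial encoding length.

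**Faulty calls.** A call with first bad position $(s,r)$ must occur with probability $\Pr((s,r)\text{ is first bad})/\theta$. The numerator, and the $s$-th factors of the products defining $\pi$ and $\kappa$, are rational numbers computable in time polynomial in $k_s$. They are obtained by integrating polynomials between rational endpoints.

Without the restriction to good ratios, the factors beyond $s$ multiply to 1 for $\pi$ and to $k_{s+1}/(k_{s+1}-1)$ for $\kappa$. By (A.1) and Cauchy–Schwarz, the factors up to $s$ therefore determine $\theta$ within $e^{-D^42^{s/2}}$. Comparing one uniform variable with successively refined partial sums selects $(s,r)$, or no call, in expected polynomial time.

A conditioned ratio is generated as the median of $2k_s-1$ uniform variables. We first draw how many of them fall below, inside and above the good interval, using the rational conditional law of these three counts. The time is polynomial in $k_s$, and by (A.1) its expected contribution is polynomial. This proves the running-time statement of Theorem 1. □
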